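# On the Arithmetic Complexity of Optimal Detuning of Vibrational Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a system have $m$ stiffnesses forming a diagonal matrix, and an inertia matrix with nonnegative entries. Its optimal detuning from a zone $(0,\beta)$, with arbitrary upper bounds on the stiffnesses, is found to relative accuracy $\varepsilon$ in at most $2\log_2\log_2(4m/\varepsilon)+9$ rational steps, whatever the data. For a straight shaft a step takes $O(m\log m)$ exact arithmetic operations. The order $\log\log(1/\varepsilon)$ cannot be lowered. For shafts with finite positive stiffness bounds and a fixed number of interior zones, a polynomial algorithm achieves global optimality up to a relative margin at the ends of the zones. Without the margin this problem is NP-hard for branched shafts.

**1.** Consider a system with $m\ge2$ degrees of freedom, kinetic energy $\frac12(A\dot x,\dot x)$ and potential energy $\frac12(Ux,x)$. Here $U=\operatorname{diag}(u_1,\dots,u_m)$ is the matrix of stiffnesses, and $A$ is symmetric and positive definite with entries $a_{jk}\ge0$.

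The main example is a **shaft**. Its $j$-th disk has moment of inertia $I_j>0$ and is joined by a spring of stiffness $u_j$ to the disk $\pi(j)<j$, the index $0$ denoting a fixed support. If $\varphi_j$ are the angles of the disks, then $x_j=\varphi_j-\varphi_{\pi(j)}$, and $a_{jk}$ is the total moment of the disks common to the branches carried by springs $j$ and $k$. The shaft is **straight** if $\pi(j)=j-1$ for all $j$, and **branched** otherwise.

The squared natural frequencies avoid the zone $(0,\beta)$ exactly when $U-\beta A$ is positive semidefinite. Such vectors $u$ form the closed convex **antiresonance region** $K$. Let $u^*>0$ be the initial stiffnesses, and let $\Pi$ be the parallelepiped

$$u_j^*\le u_j\le u_j^{**}\qquad(j=1,\dots,m).\tag{1}$$

We allow both $u_j^{**}=u_j^*$ and $u_j^{**}=\infty$. **Optimal detuning** means finding the point $u^\infty\in K\cap\Pi$ nearest to $u^*$ in the Euclidean norm. For $a_{jk}>0$, Glazman and Mitin $(^{1})$ solved this problem by rational algorithms that converge like a geometric progression, whose ratio depends on the system and is not estimated.

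Our main result (Theorem 3) replaces this by doubly exponential convergence with absolute constants. For $0<\varepsilon\le1$ the algorithm either finds that $K\cap\Pi$ is empty or produces $u\in K\cap\Pi$ with

$$\|u-u^\infty\|\le\varepsilon\,\|u^\infty-u^*\|\tag{2}$$

in at most $2\log_2\log_2(4m/\varepsilon)+9$ steps. A step takes $O(m\log m)$ operations for a straight shaft, $O(m\log^2m)$ for a branched shaft, and $O(m^{2.62})$ in general. An **operation** is an exact addition, subtraction, multiplication, division or comparison; lengths of numbers are not counted. No condition number, spectral gap or nondegeneracy assumption enters. In No. 6 the dependence on $\varepsilon$ is shown to be optimal in order. No. 7 treats shafts with zones not adjoining zero, where the problem is no longer convex.

**2.** We absorb $\beta$ into $A$, so that $\beta=1$. If $A$ is reducible, the problem splits into blocks that can be treated side by side, and (2) for the blocks implies (2) for the whole. So let $A$ be irreducible. Inequalities between vectors and between matrices are understood entrywise, $E$ is the identity, $\rho$ is the spectral radius, and $P_\infty=\operatorname{diag}(1/u_j^{**})$ with $1/\infty=0$.

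A vector $u>0$ lies in $K$ if and only if $\rho(AU^{-1})\le1$. As observed in $(^{1})$, by the Perron–Frobenius theorem the relations $Ax=Ux$, $x>0$ place $u$ on the boundary of $K$. The same theorem gives $\rho(AU^{-1})>\rho(AP_\infty)$ for all $u\in\Pi$ other than $u^{**}$. Hence, if $\rho(AP_\infty)\ge1$, the only possible point of $K\cap\Pi$ is $u^{**}$. If $u^*\in K$, nothing need be changed. We may therefore assume

$$\rho(AP_\infty)<1,\qquad u^*\notin K.\tag{3}$$

These cases are recognized by testing the sign of the form $((U-A)x,x)$ at $u=u^*$ and $u=u^{**}$, with $x_j=0$ for an infinite stiffness. Block elimination with fast matrix multiplication $(^{2})$ does this in $O(m^{2.38})$ operations.

For a shaft $O(m)$ operations suffice. An infinite stiffness merges two disks, and the form $\sum u_j(\varphi_j-\varphi_{\pi(j)})^2-\lambda\sum I_j\varphi_j^2$ is reduced to a sum of squares as follows. Put $d_j=\lambda I_j$. For $j=m,\dots,1$ record the coefficient $u_j-d_j$ and, if $\pi(j)\ne0$, make the replacement

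$$d_{\pi(j)}\leftarrow d_{\pi(j)}+\frac{u_jd_j}{u_j-d_j}.\tag{4}$$

A zero denominator shows at once that the form is indefinite.

We shall need to raise the lower bounds in (1) slightly. Let $u^-\in\Pi\setminus K$, let $\hat u$ be the point of $K$ nearest to $u^*$ subject to $u^-\le\hat u\le u^{**}$, and put $\hat v=\hat u-u^*$.

**Theorem 1.** *Under (3) there is a vector $z>0$ such that $(Az)_j=\hat u_jz_j$ for all $j$, and*

$$z_j^2\le\hat v_j\ \text{ if }\ \hat u_j<u_j^{**},\qquad z_j^2\ge\hat v_j\ \text{ if }\ \hat u_j>u_j^-.\tag{5}$$

This is the Kuhn–Tucker condition. The least eigenvalue of $U-A$ is concave in $u$. It is simple and has a positive unit eigenvector $e$, so it is differentiable with gradient $(e_j^2)$. By (3) it is positive at some point with $u^-\le u\le u^{**}$. Hence the minimum $\hat u$ of $\frac12\|u-u^*\|^2$ has a multiplier $\mu\ge0$, and (5) holds for $z=\sqrt\mu\,e$. If $\mu=0$, then (5) gives $\hat u=u^-\notin K$. Thus $\mu>0$, and the eigenvalue vanishes at $\hat u$, as required.

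**3.** Design under a bound on the lowest frequency is now usually treated as semidefinite programming $(^{3})$. The standard interior-point estimate $(^{4})$ is $O(\sqrt m\log(R/\varepsilon))$ steps, where $R$ depends on the data. For tree-like sparsity the total work can be made nearly linear in $m$ $(^{5})$, but the logarithmic factor in the accuracy remains. For the related problem of scaling a symmetric M-matrix with condition number $\kappa$, the method of $(^{6})$ uses $O(\log^2\kappa+\log\log(1/\varepsilon))$ linear systems, up to powers of $\log m$. It is cheaper in the dimension than our bound for general $A$, but it depends on $\kappa$ and does not treat constraints such as (1).

By Theorem 1, the optimal mode is that of a system of nonlinear springs. Between the bounds, the torque $y$ and twist $x$ of the $j$-th spring satisfy $y=u_j^*x+x^3$. Newton's method converges monotonically for smooth systems of this kind $(^{7})$. Its fast convergence is not uniform, however: for $x^3=a$ with small $a>0$, a step retains at least two thirds of $x$. For one unknown the remedy is to bisect the exponent first $(^{8})$. We shall bisect the exponents of all $m$ unknowns at once, by replacing each cubic with two tangents and solving the resulting piecewise affine system exactly.

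Let each of $\Xi_1,\dots,\Xi_m$ be a set of at most two positive numbers. For $y\ge0$ put

$$q_j(y)=\min\Big\{1,\ \min_{\xi\in\Xi_j}\frac{y+2\xi^3}{u_j^*+3\xi^2}\Big\},\qquad f_j(y)=\min\Big\{\frac y{u_j^-},\ \max\Big\{\frac y{u_j^{**}},\,q_j(y)\Big\}\Big\},$$

where $q_j\equiv1$ if $\Xi_j$ is empty. The ratio $q_j(y)/y$ decreases strictly from $\infty$ to $0$. Consequently $f_j$ is continuous and has at most five pieces $py+c$, with $p,c\ge0$. The first piece is $y/u_j^-$, and the last has slope $1/u_j^{**}$. In particular, $f_j$ is nondecreasing and $f_j(y)/y$ is positive and nonincreasing.

A **step** consists in finding a solution $x>0$, $y>0$ of

$$y=Ax,\qquad x_j=f_j(y_j)\quad(j=1,\dots,m),\tag{6}$$

and putting $u_j=y_j/x_j$. In No. 5 we show that this is always possible. The resulting $u$ lies on the boundary of $K$, satisfies $u^-\le u\le u^{**}$, and

$$x_j\le q_j(y_j)\ \text{ if }\ u_j<u_j^{**},\qquad x_j\ge q_j(y_j)\ \text{ if }\ u_j>u_j^-.\tag{7}$$

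**Theorem 2.** *Let $z$ be as in Theorem 1, let $w=Az$ and $\theta\ge1$, and suppose that all $\hat v_j\le1$ and*

$$q_j(\theta w_j)\le\theta z_j\quad\text{whenever }\hat u_j>u_j^-.\tag{8}$$

*Then the result of a step satisfies $u=\hat u$ or $z\le x\le\theta z$.*

We first check that

$$f_j(w_j)\ge z_j,\qquad f_j(\theta w_j)\le\theta z_j.$$

Note that $w_j/u_j^{**}\le z_j\le w_j/u_j^-$. The second inequality is therefore clear if $\hat u_j=u_j^-$, and follows from (8) otherwise. The first is clear if $\hat u_j=u_j^{**}$. Otherwise (5) gives $z_j\le1$ and

$$w_j\ge u_j^*z_j+z_j^3\ge(u_j^*+3\xi^2)z_j-2\xi^3\qquad(\xi>0),$$

whence $q_j(w_j)\ge z_j$.

Now suppose $t=\max_jx_j/z_j>\theta$, and let $j$ attain the maximum. Then $y_j\le tw_j$. If this inequality were strict, the number $t'=\max\{\theta,y_j/w_j\}<t$ would satisfy

$$x_j\le f_j(t'w_j)\le(t'/\theta)f_j(\theta w_j)\le t'z_j,$$

which is impossible. So $y_j=tw_j$, and therefore $x_k=tz_k$ whenever $a_{jk}>0$. Irreducibility gives $x=tz$, and hence $u=\hat u$.

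Likewise, suppose $t=\min_jx_j/z_j<1$ is attained at $j$. If $y_j>tw_j$, then $t'=\min\{1,y_j/w_j\}>t$ and $x_j\ge f_j(t'w_j)\ge t'z_j$, which is impossible. Again $x=tz$ and $u=\hat u$. This proves the theorem.\*

\* Comparison with the extreme multiple of a positive vector is the usual device in the theory of concave operators $(^{9})$.

**4.** Let $n$ be the least positive integer for which $\eta=(3/4)^{2^n}\le\varepsilon^2/(16m)$. Repeated squaring gives the numbers

$$\theta_s=(4/3)^{2^{n-s}}\quad(0\le s\le n),\qquad\theta_s=1+\tfrac23\,2^{-2^{s-n}}\quad(n\le s\le2n).$$

After the tests of No. 2, the algorithm proceeds as follows.

1°. Make a step with $u^-=u^*$ and all $\Xi_j$ empty. Put $\tau=\sum(u_j-u_j^*)$, and divide $A$, $u^*$, $u^{**}$ by $2\tau$.

2°. From now on let $u_j^-=\min\{u_j^*+\eta^2,u_j^{**}\}$. Make a step with all $\Xi_j$ empty, obtaining $x^{(0)}$.

3°. For $s=1,\dots,2n$, put $h=x^{(s-1)}$ and obtain $x^{(s)}$ by a step with $\Xi_j=\{h_j,\,h_j/\theta_s\}$ if $s\le n$, and $\Xi_j=\{h_j\}$ if $s>n$.

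4°. Among the points $u$ obtained in 2° and 3°, take the one nearest to $u^*$, and restore the original scale.

**Theorem 3.** *Let $A$ be symmetric and positive definite with $a_{jk}\ge0$, let $0<u_j^*\le u_j^{**}\le\infty$ and $0<\varepsilon\le1$, and put $N=\log_2\log_2(4m/\varepsilon)$. The algorithm either establishes that $K\cap\Pi$ is empty or finds $u\in K\cap\Pi$ satisfying (2). It makes at most $2N+9$ steps. The total number of operations is $O(Nm\log m)$ for a straight shaft, $O(Nm\log^2m)$ for a branched shaft, and $O(Nm^{2.62})$ in general, with absolute constants.*

There are $2n+2$ steps. Since $16m/\varepsilon^2\le(4m/\varepsilon)^2$ and $2/\log_2(4/3)<5$, we have $n<N+\log_25+1$, and so $2n+2\le2N+9$. The cost of a step is given by Theorem 4 below. It remains to prove (2) under the assumptions of No. 2. Write $v^\infty=u^\infty-u^*$.

Let $x,u$ be the result of 1°, and let $u'\in K\cap\Pi$. By (7), $x_j\le1$ if $u_j'>u_j$, and $x_j\ge1$ if $u_j'<u_j$. Hence

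$$\sum(u_j'-u_j)\ge\sum x_j^2(u_j'-u_j)=\sum u_j'x_j^2-(Ax,x)\ge0.$$

Thus $\|v^\infty\|\le\|u-u^*\|\le\tau\le\sum v_j^\infty\le\sqrt m\,\|v^\infty\|$. In the new scale this reads $1/(4m)\le\|v^\infty\|^2\le1/4$.

For the vector $u^-$ of 2° it follows that

$$\|u^--u^*\|^2\le m\eta^4\le\eta\|v^\infty\|^2,$$

so $u^-\notin K$. The coordinatewise maximum of $u^\infty$ and $u^-$ lies in $K\cap\Pi$, and therefore

$$\|\hat v\|^2\le(1+\eta)\|v^\infty\|^2.\tag{9}$$

In particular, all $\hat v_j<0.52$.

Suppose that no step of 2° or 3° produces $\hat u$. We claim that

$$z\le x^{(s)}\le\theta_sz\qquad(s=0,\dots,2n).\tag{10}$$

By Theorem 2 it suffices to verify (8) with $\theta=\theta_s$. Let $\hat u_j>u_j^-$. Then $\eta^2<\hat v_j\le z_j^2$, so $q_j\le1\le\theta_0z_j$, which settles $s=0$. Also $w_j\le u_j^*z_j+z_j^3$. If $\Xi_j$ contains $\xi=rz_j$ with $r\ge1$, it follows that $\theta w_j+2\xi^3\le\theta z_j(u_j^*+3\xi^2)$, and hence (8) holds, as soon as

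$$\theta\ge\chi(r):=\frac{2r^3}{3r^2-1}=1+\frac{(r-1)^2(2r+1)}{3r^2-1}.$$

For $r\ge1$ we have both $\chi(r)\le r$ and $\chi(r)\le1+\frac32(r-1)^2$.

Assume (10) for $s-1$. If $s\le n$, then $z_j\le h_j\le\theta_s^2z_j$. One of $h_j$ and $h_j/\theta_s$ thus lies in $[z_j,\theta_sz_j]$, and the first bound on $\chi$ applies. If $s>n$, the second bound applies, because $1+\frac32(\theta_{s-1}-1)^2=\theta_s$. This proves (10).

Consider the result $x,y,u$ of the last step, for which $\theta_{2n}\le1+\eta\le17/16$. If $u_j>\hat u_j$, then (5) and (10) give $x_j^2\le(1+\eta)^2\hat v_j<1$, while (7) gives $x_j\ge q_j(y_j)$. Hence for $\xi\in\Xi_j$

$$y_j\le(u_j^*+3\xi^2)x_j-2\xi^3\le u_j^*x_j+x_j^3.$$

Thus $u_j-u_j^*\le(1+\eta)^2\hat v_j$. This bound is also true when $u_j\le\hat u_j$. By (9), the point chosen in 4° satisfies

$$\|u-u^*\|^2\le(1+\eta)^5\|v^\infty\|^2\le(1+6\eta)\|v^\infty\|^2\le(1+\varepsilon^2)\|v^\infty\|^2.$$

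If some step does produce $\hat u$, the same conclusion follows directly from (9). Finally, $u^\infty$ is the projection of $u^*$ on a convex set containing $u$, so $\|u-u^\infty\|^2\le\|u-u^*\|^2-\|v^\infty\|^2$. This is (2).

**5.** We turn to the execution of a step.

**Theorem 4.** *If $A$ is irreducible, $\rho(AP_\infty)<1$ and $u^-\in\Pi\setminus K$, then (6) has a positive solution. One can be found in $O(m^{2.62})$ operations, for a shaft in $O(m\log^2m)$, and for a straight shaft in $O(m\log m)$.*

Write $f(y)=(f_j(y_j))$. By irreducibility, a nonzero solution $y\ge0$ of $y=Af(y)$ is positive, so it suffices to find a nonzero one.

For general $A$ we follow a solution of $y=A(f(y)+t\mathbf1)$ as $t$ decreases to zero, where $\mathbf1=(1,\dots,1)$.\*\* Select a piece $p_jy+c_j$ of each $f_j$, and put $P=\operatorname{diag}(p_j)$. If $\rho(AP)<1$, the corresponding affine system has the solution

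$$y(t)=W(c+t\mathbf1),\qquad W=(E-AP)^{-1}A\ge A.$$

Its coordinates are positive for $t>0$ and have positive slopes.

Begin with the last pieces. Then $P=P_\infty$, and for large $t$ each $y_j(t)$ lies in the interval of its piece. Decrease $t$ until either $t=0$ or some $y_j$ reaches the left end of its interval at a value $t>0$. In the latter case select the preceding piece of $f_j$. By continuity the same $y>0$ solves the new affine system. Hence $APy<y$, and the condition $\rho(AP)<1$ persists. After at most $4m$ changes we reach $t=0$. If $y(0)=0$, all the selected pieces would be first pieces, and $\rho(AP)<1$ would contradict $u^-\notin K$.

Since $W=(A^{-1}-P)^{-1}$, changing $p_j$ by $\Delta$ adds $\Delta(1-\Delta W_{jj})^{-1}gg^{\mathsf T}$ to $W$, where $g$ is the $j$-th column of $W$. Given $g$, we update $Wc$ and $W\mathbf1$ and find the next change in $O(m)$ operations. Keep the rank-one corrections separately, and add them to $W$ in groups of $b$. A column then costs $O(mb)$. A group costs $O(m^2b^{0.38})$, since $b\times b$ matrices can be multiplied in $O(b^{2.38})$ operations $(^{2})$. With the initial inversion the total is $O(m^{2.38}+m^2b+m^3b^{-0.62})$, and we take $b=\lceil m^{0.62}\rceil$.

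For a shaft, turn the support through an angle $\varphi_0=t\ge0$. The equations

$$\varphi_j=\varphi_{\pi(j)}+f_j(y_j),\qquad y_j=I_j\varphi_j+\sum_{\pi(k)=j}y_k\tag{11}$$

are equivalent to $y=Af(y)+ta$, where $a=(a_{jj})>0$. Let $\tilde y=(E-AP_\infty)^{-1}a>0$ and $\tilde\varphi_j\ge1$ be their solution when $t=1$ and $f_j(y)$ is replaced by $y/u_j^{**}$.

For $j=m,\dots,1$ we construct a function $Y_j$ on $[0,\infty)$ that expresses $y_j$ through $\varphi_{\pi(j)}$. It will be continuous and piecewise affine, with positive slopes, nonnegative intercepts, and last slope $\tilde y_j/\tilde\varphi_{\pi(j)}$. Given the functions $Y_k$ with $\pi(k)=j$, put

$$Z_j(\psi)=I_j\psi+\sum_{\pi(k)=j}Y_k(\psi),\qquad H_j(\psi)=\psi-f_j(Z_j(\psi)).$$

The last slopes of $Z_j$ and $H_j$ are $\tilde y_j/\tilde\varphi_j$ and $\tilde\varphi_{\pi(j)}/\tilde\varphi_j>0$. The intercepts of $H_j$ are nonpositive, so $H_j(0)\le0$ and $H_j(\psi)/\psi$ is nondecreasing. Hence there is $\psi_j\ge0$ such that $H_j\le0$ on $[0,\psi_j]$ and $H_j$ increases strictly from $0$ to $\infty$ on $[\psi_j,\infty)$. With $H_j$ inverted on this half-line, $Y_j=Z_j\circ H_j^{-1}$ has all the stated properties.

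The formulas $y_j=Y_j(\varphi_{\pi(j)})$ and $\varphi_j=\varphi_{\pi(j)}+f_j(y_j)$, for $j=1,\dots,m$, now give a nonnegative solution of (11) that is continuous in $t$. If it vanished at $t=0$, then for small $t>0$ only first pieces would be used. With $P=\operatorname{diag}(1/u_j^-)$ we would have $y=APy+ta>APy$, again contradicting $u^-\notin K$.

To count operations, store the last slope of a graph separately, and store its vertices in order in a balanced search tree. Each node carries a pending affine map for its subtree, which is passed down when the node is visited. This is the device of the affine composition tree $(^{13})$. In $O(\log m)$ operations one can search by a test that is monotone along the list, insert or delete a vertex, or apply an affine map to a run of consecutive vertices.

To pass from $Z_j$ to $Y_j$, insert the at most four points whose ordinates are breakpoints of $f_j$. Apply $(\psi,y)\mapsto(\psi-f_j(y),y)$, which is affine on each of at most five runs. Then insert the last point with abscissa zero and delete the earlier vertices. Deletions are no more numerous than insertions. Adding $I_j\psi$ is a single affine map, so a straight shaft costs $O(m\log m)$.

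A branch of $m_k$ disks has a function $Y_k$ with $O(m_k)$ vertices. At a branching, add the other functions, piece by piece, to that of a largest branch. Adding $Y_k$ costs $O(m_k\log m)$. Each disk belongs to at most $\log_2m$ branches added in this way, which gives $O(m\log^2m)$. Finally, undoing the recorded changes in reverse order recovers $Y_1,\dots,Y_m$ for the substitution within the same bounds. Theorems 4 and 3 are proved.

\*\* The continuation follows ideas of Katzenelson $(^{10})$ and Chandrasekaran $(^{11})$. The elimination along the shaft is a nonlinear form of Holzer's method $(^{12})$.

**6.** Lower bounds of order $\log\log(1/\varepsilon)$ are known for approximating zeros of polynomials $(^{14})$. The following theorem shows that detuning is subject to such a bound. It concerns the dependence on $\varepsilon$ only.

**Theorem 5.** *Consider the straight shaft with $m=2$, $I_1=I_2=\beta=1$ and no upper bounds. A deterministic algorithm that achieves (2) for every $u^*$ in at most $T$ operations, with arbitrary real constants, has $T\ge(1-o(1))\log_2\log_2(1/\varepsilon)$ as $\varepsilon\to0$.*

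Here $K$ is given by $u_1>2$, $(u_1-2)(u_2-1)\ge1$. Take $u^*=(2,1+d)$, where $d=d(s)=s^{-1}-s^3$ and $\frac12\le s\le1$. The point $u^*+(s,s^3)$ lies on the boundary, with inward normal $(s^{-1},s)$ parallel to $(s,s^3)$. It is therefore $u^\infty$.

The algorithm has at most $3^T$ paths, and an operation at most doubles the largest degree of the rational functions computed so far. So on a set $\Omega$ of values of $s$, of measure at least $3^{-T}/2$, the output is $u_1-2=F(d)/G(d)$. Here $F,G$ are polynomials of degree at most $D=2^T$, and $G(d)\ne0$. Put $M=\sup_\Omega|G(d(s))|>0$ and

$$V(s)=s^D\big[F(d(s))-sG(d(s))\big].$$

This is a polynomial of degree at most $4D+1$, and $|V|\le2\varepsilon M$ on $\Omega$ by (2).

Remez's inequality $(^{15})$ gives $\max_J|V|\le(4|J|/|\Omega|)^{\deg V}\sup_\Omega|V|$ for any interval $J\supset\Omega$. We take $J=[-2,2]$. For each $s\in\Omega$ there is $s'\in[-2,-1]$ with $d(s')=d(s)$, since $d(-1)=0$, $d(-2)=15/2$ and $0\le d(s)\le15/8$. If $\varepsilon\le1/4$, then $|V(s')|\ge(\frac32-2\varepsilon)|G(d)|\ge|G(d)|$. Consequently

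$$1\le2\varepsilon\,(32\cdot3^T)^{4\cdot2^T+1},$$

and the assertion follows on taking logarithms twice.

**7.** When the excitation occupies zones $(\alpha_i,\beta_i)$, $0<\alpha_i<\beta_i<\infty$, $i=1,\dots,l$, a frequency may be moved to either side of a zone. This is the frequency isolation problem. The methods for it known to us $(^{16,17})$ give no guarantee of global optimality. For shafts such a guarantee results from combining the backward stability of elimination on a tree $(^{18})$ with dynamic programming on rounded values $(^{19})$.

Let $\Pi'$ be a parallelepiped $0<u_j'\le u_j\le u_j''<\infty$ containing $u^*$. Let $\kappa$ be the ratio of the largest to the smallest of the numbers $u_j',u_j'',\alpha_iI_j,\beta_iI_j$. For $0<\varepsilon\le1$, call a point of $\Pi'$ **safe** if its squared frequencies avoid all the widened zones $(\alpha_i/(1+\varepsilon),(1+\varepsilon)\beta_i)$.

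**Theorem 6.** *For any shaft, $(2m\varepsilon^{-1}\log_22\kappa)^{O(l)}$ operations suffice either to establish that there is no safe point, or to find $u\in\Pi'$ that is detuned from all the zones $(\alpha_i,\beta_i)$ and is at least as close to $u^*$ as every safe point.*

Scale the stiffnesses and moments so that the numbers defining $\kappa$ lie in $[2,2\kappa]$. Put $\delta=\varepsilon/(18m)$ and $\theta=(1+\delta)^{3m}$, so that $\theta^3<1+\varepsilon$. Let $\nu(\lambda)$ be the number of squared frequencies below $\lambda$.

For each of the $2l$ values $\lambda=\alpha_i/\theta$ and $\lambda=\theta\beta_i$, perform (4) with three modifications:

- Before stage $j$, add $2\delta$ to $u_j$ if $|u_j-d_j|<\delta$.
- After the replacement, add $2\delta$ to $d_{\pi(j)}$ if its modulus is less than $\delta$.
- Then round this modulus up to the nearest number $\delta(1+\delta)^k$, $k=0,1,\dots$

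Let $\tilde\nu(\lambda)$ be the number of negative coefficients recorded.

Call a disk, together with the branches already eliminated into it, a **cluster**. The first two modifications increase $u_j$ or $\lambda I_{\pi(j)}$, each at least $1$, by $2\delta$. The third amounts to multiplying all stiffnesses and moments within a cluster by one factor from $[1,1+\delta]$. None of them changes a sign already recorded. By the law of inertia, $\tilde\nu(\lambda)$ is therefore the exact count for a shaft whose data differ from the given ones by factors from $[1,\theta]$. The minimax principle yields

$$\nu(\lambda/\theta)\le\tilde\nu(\lambda)\le\nu(\theta\lambda).\tag{12}$$

Restrict each $u_j$ to the values $u_j^*\theta^k$, with integer $k$, that lie in $[u_j',u_j'']$. Accept such a point if $\tilde\nu(\alpha_i/\theta)=\tilde\nu(\theta\beta_i)$ for all $i$. For an accepted point (12) gives $\nu(\beta_i)\le\nu(\alpha_i)$, so it is detuned.

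Conversely, round the coordinates of a safe point toward those of $u^*$. This does not increase the distance, and the squared frequencies change by factors from $[1/\theta,\theta]$. They thus avoid $[\alpha_i/\theta^2,\theta^2\beta_i]$, and by (12) the rounded point is accepted. It suffices to find the nearest accepted point, or to find that there is none.

The increments in (4) have modulus at most $u_j^2/\delta+u_j$. So $|d_j|=O(m\kappa^2/\delta)$, and each $d_j$ takes $O(\delta^{-1}\log(m\kappa/\delta))$ values. The same bound holds for the number of values of $u_j$. Define the state of a cluster to consist of the $2l$ numbers $d$ at its leading disk and the $l$ differences of the counts accumulated within it. For the support keep only the differences.

For each state store the least value of $\sum(u_k-u_k^*)^2$ over the springs of the cluster, and a choice attaining it. Stage $j$ joins two disjoint clusters, and the new state depends only on their states and on $u_j$. Enumerating these triples at each of the $m$ stages finds the nearest accepted point within the stated bound.

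For branched shafts, some margin is necessary in any polynomial-time algorithm unless P = NP.

**Theorem 7.** *For branched shafts with rational data, it is NP-hard to decide whether some point of a bounded parallelepiped (1) is detuned from the single zone $(2,4)$.*

We reduce from the NP-complete partition problem $(^{20})$: given positive rationals $c_j$ with sum $1$, decide whether some of them have sum $1/2$. Attach a hub of moment $14/3$ to the support by a fixed stiffness $16$. Attach to the hub a disk of moment $1$ by a fixed stiffness $3$, and disks of moments $c_j$ by stiffnesses $c_j\omega_j$, $1\le\omega_j\le5$. The squared frequencies are the zeros of

$$\sigma(\lambda)=\frac{14}3-\frac{16}\lambda+\frac3{3-\lambda}+\sum\frac{c_j\omega_j}{\omega_j-\lambda},$$

together with the values repeated in the list $3,\omega_1,\omega_2,\dots$

Between consecutive poles, $\sigma$ increases from $-\infty$ to $+\infty$. So the zone is free exactly when no $\omega_j$ lies in $[2,4]$ and $\sigma(2)\ge0\ge\sigma(4)$. The last two conditions read

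$$\sum\frac{c_j}{\omega_j-2}\ge-\frac13,\qquad\sum\frac{c_j}{\omega_j-4}\le\frac13.\tag{13}$$

The second sum exceeds the first by $\sum2c_j/((\omega_j-3)^2-1)\ge2/3$, with equality only if all $\omega_j\in\{1,5\}$. Hence (13) forces all $\omega_j\in\{1,5\}$. If $\gamma$ is the sum of the $c_j$ with $\omega_j=5$, the sums in (13) are $4\gamma/3-1$ and $(4\gamma-1)/3$. Thus (13) holds precisely when $\gamma=1/2$, which completes the reduction.

## References Cited

1. I. M. Glazman, V. N. Mitin, DAN, **169**, No. 5 (1966).
2. D. Coppersmith, S. Winograd, J. Symbolic Comput., **9**, 251 (1990).
3. M. Ohsaki, K. Fujisawa, N. Katoh, Y. Kanno, Comput. Methods Appl. Mech. Engrg., **180**, 203 (1999).
4. Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
5. Y. Gu, Z. Song, arXiv:2211.06033 (2022).
6. C.-H. Liu, A. Sidford, T.-W. Tu, arXiv:2610.22302 (2026).
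7. Y. S. Choi, I. Koltracht, P. J. McKenna, N. Savytska, Linear Algebra Appl., **357**, 217 (2002).
8. Y. Ye, J. Complexity, **10**, 271 (1994).
9. M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, 1964.
10. J. Katzenelson, Bell System Tech. J., **44**, 1605 (1965).
11. R. Chandrasekaran, Opsearch, **7**, 263 (1970).
12. H. Holzer, *Die Berechnung der Drehschwingungen*, Springer, 1921.
13. P. K. Agarwal, J. M. Phillips, B. Sadri, arXiv:0912.5182 (2009).
14. J. Renegar, J. Complexity, **3**, 90 (1987).
15. P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995, §5.1.
16. J. C. Egaña, N. M. Kuhl, L. C. Santos, Numer. Linear Algebra Appl., **9**, 65 (2002).
17. J. Moro, J. C. Egaña, Mech. Syst. Signal Process., **75**, 11 (2016).
18. J. W. Demmel, W. Gragg, Linear Algebra Appl., **185**, 203 (1993).
19. O. H. Ibarra, C. E. Kim, J. ACM, **22**, 463 (1975).
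20. R. M. Karp, in *Complexity of Computer Computations*, Plenum, 1972, p. 85.
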